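\documentclass{article}
\usepackage[letterpaper, margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\world}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\near}{\mathcal{N}}
\newcommand{\cand}{\mathcal{A}}

\title{\LARGE\bf The Right Granularity for Multi-Scale Path Planning:\\
A 3/2-Power Law for Markov-Tree Maps with Bounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-scale planner sees the world at distance $r$ only through cells of size about $r/\alpha$. We determine, up to logarithmic factors, how large $\alpha$ must be for the executed path to be nearly as cheap as the optimal path of the full-resolution map. The map is a grid of side $2^\ell$ in a fixed dimension $d\ge2$, its costs lie in a fixed interval $[1,C]$, and it is drawn from a known prior that is Markov on the $2^d$-tree. For every such prior, a single agent can achieve expected relative excess cost $O(\ell^{3/4}\alpha^{-1/2}\log^{3/2}\alpha)$. Conversely, there are such priors on which, for fixed small $\varepsilon$, every planner needs $\alpha=\Omega((\ell/\log\ell)^{3/2})$ to be $(1+\varepsilon)$-optimal, even if it merges the graphs of $2^{\ell/2}$ agents, all but one of them stationary. Hence the right granularity is $\alpha=\ell^{3/2+o(1)}$, and graphs of polylogarithmic size suffice. The results concern the information available to the planner, not its running time.
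\end{abstract}

\section{Introduction}

A driver who crosses a continent knows the next few meters of road exactly, the next town roughly, and the far coast only in outline. Detail arrives as the journey proceeds, and by then the larger decisions have been made. Multi-scale planners imitate this behavior. Their savings in map size are easy to count. It is much less clear what they lose by making every large decision on a coarse picture.

Kambhampati and Davis~\cite{Kamb} planned on quad-trees by refining coarse paths. Behnke~\cite{Behnke} used a grid whose resolution decreases with the distance from the robot. Cowlagi and Tsiotras~\cite{Cowlagi} built such representations from wavelets, and Hauer et al.~\cite{Hauer,Hauer2} built them from $2^d$-trees, with a parameter $\alpha$ that sets the ratio of distance to cell size. The guarantees in these works concern completeness. Du et al.~\cite{Du} bounded the suboptimality of a multi-resolution search, but their search may inspect the finest resolution anywhere.

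Lim and Tsiotras~\cite{Lim} let several agents combine their multi-scale graphs, and their algorithm MAMS-A* finds an optimal path in the merged graph. This does not bound the cost of the path that is eventually executed. In their experiments a single agent was nearly optimal for some values of $\alpha$ and 16 times worse in the worst case, and further agents made the outcome more stable. They observed that the right granularity is not known in advance.

The closest guarantees that we know concern independent random costs at a single scale. Ma and Karaman~\cite{Ma} showed that a vehicle collecting independent light-tailed rewards is nearly optimal with a sensing range logarithmic in the mission length. Karntikoon et al.~\cite{Karn} studied how few edges of a randomly weighted graph must be probed to estimate a distance. Ganguly et al.~\cite{Ganguly} studied optimal paths when there is randomness at every scale, but with the whole environment known.

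In this paper we determine the granularity for maps with costs in a fixed interval $[1,C]$ whose tree is drawn from a known Markov prior. Markov trees are a standard model of multi-resolution data~\cite{Willsky}, and we assume no stationarity, isotropy or smoothness. For a tree of depth $\ell$, we prove that the relative excess cost of the best planner on the worst such prior lies, up to constant factors, between
\[
\min\Big\{1,\ \frac{\ell^{3/4}}{\sqrt\alpha\,\log^{3/4}\alpha}\Big\}
\qquad\text{and}\qquad
\frac{\ell^{3/4}\log^{3/2}\alpha}{\sqrt\alpha}.
\]
The upper bound (Theorem~\ref{t:upper}) needs only one agent. The lower bound (Theorem~\ref{t:lower}) holds when $\log\alpha$ is at most a small multiple of $\ell$. Adding $k-1$ stationary agents only replaces $\ell$ by $\ell-\log k$ in the lower bound and in this condition.

One might expect a loss of $\alpha^{-1/2}$ at each of the $\ell$ scales, and hence a threshold $\alpha\approx\ell^2$. The truth is smaller because a path can profit from unseen detail only by bending or by changing its cost per step, and it cannot do much of either at most scales. The square-summability of bends is classical. It underlies Jones's traveling salesman theorem~\cite{Jones} and the exponent $3/4$ of Leighton and Shor~\cite{Leighton}, and Mao and Rubinstein~\cite{Mao} used it, for both slopes and costs, to approximate edit distance. We combine it with a resampling estimate in the style of Kesten~\cite{Kesten} and with a variance penalty (compare~\cite{Maurer}) that is charged to the clairvoyant path (compare~\cite{Brown}). The lower bound nests diamonds, as is common in online lower bounds~\cite{Imase}.

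\section{Problem Formulation}

Throughout, $d\ge2$ and $C>1$ are fixed, logarithms are binary, and $|\cdot|$ is the $\ell_1$ norm. The letter $K$ denotes constants that depend only on $d$ and $C$ and may change from line to line.

\subsection{Multiresolution World Representation}

The world is the set of cells $\world=\{0,\dots,n-1\}^d$, where $n=2^\ell$ and $\ell\ge1$. The nodes at level $j$ of its $2^d$-tree are the dyadic cubes of side $2^j$. Each node $Q$ carries a random label $V(Q)$ with finitely many possible values, and $\omega$ denotes the collection of all labels. Let $\F_j$ be generated by the labels at levels $j$ and above, and let $3Q$ be the cube concentric with $Q$ and three times as wide. A \emph{Markov-tree prior} has two properties.
\begin{itemize}
\item[(P1)] Given $\F_j$, the labeled subtrees rooted at level $j$ are independent, and the law of the subtree rooted at $Q$ depends only on $Q$ and $V(Q)$.
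\item[(P2)] The cost $c(x)\in[1,C]$ of a cell $x$ is a given function of the labels of the nodes $Q$ with $x\in3Q$.
\end{itemize}
The prior is \emph{average-labeled} if $V(Q)$ is the mean of $c$ over $Q$. Up to an affine change, this is the label used in the experiments of~\cite{Lim}. Independent cell costs with arbitrary finitely supported laws give an average-labeled prior. Hidden Markov trees, and clipped sums of independent random bumps supported in the cubes $3Q$, are further examples of Markov-tree priors.

\subsection{Abstract Graphs and the Merged Graph}

Let $\alpha\ge2$. Following~\cite{Lim}, an agent at $p$ descends from the root and \emph{opens} a node of level $j\ge1$ with center $q$ unless
\begin{equation}\label{e:alpha}
\|q-p\|_2-\sqrt d>\alpha2^j .
\end{equation}
It \emph{sees} the labels of the root and of the children of opened nodes. There are $O(\alpha^d\ell)$ such nodes, and the unopened ones are the vertices of its abstract graph. If $\alpha\ge\sqrt d$, it sees every level-$j$ node that contains a cell within distance $\alpha2^j$ of $p$, since no ancestor of that node satisfies~\eqref{e:alpha}.

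In a team of $k$ agents, one agent travels and $k-1$ are stationary helpers. The traveler may place each helper once, at any time and at any cell. It then receives at no charge everything the helper sees. In particular, it knows the merged graph of~\cite{Lim}.

\subsection{Path-Planning Problem}

The traveler starts at a cell $s$ and must reach a cell $g\ne s$. It moves between cells that share a face and pays $c(x)$ whenever it enters $x$. A \emph{planner} chooses the moves. It knows the prior, remembers all labels seen so far, and may be randomized. We compare its total payment, denoted by $\mathrm{Cost}$, with $D(s,g)$, where $D(x,y)$ is the least cost of a path from $x$ to $y$ in the full map. Note that $|x-y|\le D(x,y)\le C|x-y|$.

\section{The Variance-Penalized Refinement (VPR) Algorithm}

Let $H=2^h$ be the largest power of two with $K_0H\le\alpha$, where the constant $K_0$ is fixed in Corollary~\ref{c:visible}. Put
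\begin{equation}\label{e:param}
L=\lceil\log(C|s-g|)\rceil,\quad J=\max\{L-h,0\},\quad
\theta=\frac{L^{3/4}h^{3/2}}{\sqrt H},\quad \lambda=\frac{\theta}{h\sqrt L}.
\end{equation}
If $H<8Cd$, or if $\theta$ exceeds a small constant $\theta_0\le1$ fixed in Corollary~\ref{c:penalty}, the agent takes any path of $|s-g|$ steps. We exclude these cases until Theorem~\ref{t:upper}. Then $J\le\ell$ and $\lambda\le1$.

A \emph{$j$-segment} is a pair of cells $e=(u,v)$ with $|u-v|\le2^j$. A \emph{$j$-chain} from $x$ to $y$ is a finite sequence of $j$-segments $e_i=(u_i,v_i)$, $1\le i\le q$. Its \emph{gap} is
\[
|x-u_1|+|v_1-u_2|+\dots+|v_q-y|,
\]
or $|x-y|$ if $q=0$. Each $j$-segment will have a \emph{value} $X_j(e)$ and a \emph{risk} $R_j(e)$, both functions of $\omega$. For $t\in[0,1]$, the \emph{$t$-weight} of a chain is
\[
C\cdot\mathrm{gap}+\sum_{i=1}^q\big(X_j(e_i)+t\lambda2^{-j}R_j(e_i)\big).
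\]
Let $Z_j^t(x,y)$ be the least $t$-weight of a $j$-chain from $x$ to $y$.

Values and risks are defined from the bottom up. We set $X_0(u,v)=c(v)$ and
\begin{equation}\label{e:X}
X_{j+1}(x,y)=\min\big\{C2^{j+1},\ \text{least $1$-weight of a two-segment $j$-chain from $x$ to $y$}\big\}.
\end{equation}
For $j\le J$, obtain $\omega'$ from $\omega$ by redrawing every level-$j$ subtree given its root label. Independently, obtain $\tilde\omega$ from $\omega$ by redrawing each of these subtrees independently with probability $1/2$. We set
\begin{equation}\label{e:R}
R_j(e)=\E\big[(X_j(e;\tilde\omega)-X_j(e;\omega'))^2\,\big|\,\omega\big],
\end{equation}
and $R_j=0$ for $j>J$. Thus the risk measures how much the value relies on detail below level $j$.

For a level $j$ and cells $x,y$, a \emph{candidate} is a sequence $z=(z_0,\dots,z_p)$ such that $z_0=x$, $z_p=y$, $p\le8C+1$, the interior points lie in $\world\cap2^j\mathbb Z^d$, and $|z_i-z_{i-1}|\le H2^{j-1}$ for all $i$. We write $Z_j^t(z)=\sum_iZ_j^t(z_{i-1},z_i)$. The agent runs Refine$(J,g)$ from $s$.

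\begin{algorithm}
\caption{Refine$(j,y)$, for an agent at $x$ with $|x-y|\le H2^j$}\label{a:refine}
\begin{algorithmic}[1]
\If{$j=0$}
\State move to $y$ along an optimal path \label{l:move}
\ElsIf{$|x-y|\le H2^{j-1}$}
\State Refine$(j-1,y)$
\Else
\State $z\gets$ a candidate minimizing $\E[Z_j^0(z)\mid\F_j]$ \label{l:choose}
\For{$i=1,\dots,p$}
\State Refine$(j-1,z_i)$
\EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

Line~\ref{l:choose} counts the risks of all levels below $j$, which are contained in $X_j$, and drops the risk of level $j$. We will show that the dropped penalty pays for deciding without the finer labels. Ties are always broken by a fixed rule.

\section{Analysis}

We first compare the cost of VPR with the penalized optimum $Z_J^1(s,g)$. We then show that the optimal path carries a small penalty, which gives the upper bound. The lower bound comes last.

\subsection{The Cost of Refinement}

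Let $\near(u,\rho)$ be the set of nodes $Q$ such that $3Q$ contains a cell within distance $\rho$ of $u$. This set is closed under taking parents. The \emph{window} of a $j$-segment $(u,v)$ is the set of level-$j$ nodes in $\near(u,3\cdot2^j)$. It has at most $10^d$ members.

\begin{lemma}\label{l:basic}
For $j$-segments $e=(u,v)$ and $e'=(u',v')$, the following hold.
\begin{itemize}
\item[(a)] $2^j\le X_j(e)\le C2^j$ and $0\le R_j(e)\le C^24^j$.
\item[(b)] $|X_j(e)-X_j(e')|\le C|e-e'|$, where $|e-e'|=|u-u'|+|v-v'|$.
\item[(c)] $X_j(e)$ and $R_j(e)$ depend only on the labels in $\near(u,3\cdot2^j)$.
\item[(d)] $|x-y|\le Z_j^t(x,y)\le C|x-y|$, \ $Z_j^1\le Z_{j+1}^0$, and $D\le Z_0^1$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by induction. Part (b) is clear for $j=0$. For $j>0$, moving the endpoints of a chain changes its gap by at most $|e-e'|$.

For (c) we use induction. In~\eqref{e:X} we may ignore chains with gap above $2^{j+1}$. The segments of the other chains start within $3\cdot2^j$ of $x$, so the claim passes from $X_j$ and $R_j$ to $X_{j+1}$. By (P1), the law of the redrawn labels in $\near(u,3\cdot2^j)$ depends only on the labels of the window. Hence the claim passes from $X_j$ to $R_j$.

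The first bounds in (d) follow from (a) and from the empty chain. In a $(j+1)$-chain, replace each segment by the two-segment chain that attains~\eqref{e:X}, or delete it if its value is $C2^{j+1}$. By the triangle inequality, this gives $Z_j^1\le Z_{j+1}^0$. Finally, filling the gaps of a $0$-chain with unit steps gives a path whose cost is at most the weight of the chain.
\end{proof}

\begin{corollary}\label{c:visible}
If $K_0$ is large enough, VPR uses only labels that the traveler sees.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:basic}(a,d), an optimal chain between two cells at distance $\rho$ stays within $C\rho$ of the first. So $Z_j^0(z)$ depends only on the labels in $\near(x,KH2^j)$. By (P1), its conditional expectation depends only on those of levels $i\ge j$. Such a node contains a cell within distance $KH2^j+d2^i\le K_0H2^i$ of $x$, so it is seen. Line~\ref{l:move} needs only the labels in $\near(x,CH)$, which are seen for the same reason.
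\end{proof}

We use the Efron--Stein inequality~\cite[Theorem 3.1]{BLM} in the following form. If $F$ is a bounded function of independent variables indexed by $Q$, and $\omega^Q$ is $\omega$ with the variable $Q$ redrawn, then
$\mathrm{Var}\,F\le\sum_Q\E(F(\omega^Q)-F(\omega))_+^2$.

\begin{lemma}\label{l:decision}
Let $1\le j\le J$ and $|x-y|\le H2^j$. Then candidates exist, and
\[
\min_z\E[Z_j^0(z)\mid\F_j]\le\E[Z_j^1(x,y)\mid\F_j]+Kh^22^j/\lambda .
\]
\end{lemma}

\begin{proof}
We condition on $\F_j$ throughout, so the level-$j$ subtrees are independent. Write $r=2^j$ and $m=Hr$, and drop the index $j$. For a nonempty set $\cand$ of candidates, let $F_\cand^t=\min_{z\in\cand}Z^t(z)$.

\emph{Step 1: a good candidate exists in hindsight.} Take a chain that attains $Z^1(x,y)$ and fill its gaps with unit steps. The resulting walk has length at most $Cm$ and jumps of length at most $r$. Cut it whenever the length since the previous cut reaches $m/8$. There are at most $8C$ cuts, and each piece has length at most $m/4$. Round each cut point down to $r\mathbb Z^d$, which moves it by at most $dr\le m/8$. The result is a candidate, and therefore
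\begin{equation}\label{e:hind}
\min_zZ^1(z)\le Z^1(x,y)+Kr .
\end{equation}

\emph{Step 2: the risk bounds the variance.} Fix $\cand$ and $t$. Let $\Gamma$ be the list of segments in the chains that attain $F_\cand^t(\omega)$. Suppose that segments number $i<i'$ of one chain have intersecting windows. Deleting segments $i,\dots,i'-1$ saves at least $(i'-i)r$ and increases the gap by at most $Kr$. By optimality, $i'-i\le K$. Hence every node lies in the windows of at most $K$ members of $\Gamma$.

Let $Q$ be in the window of a segment $e$. In forming $\tilde\omega$, the event that no node of the window is redrawn has probability at least $2^{-10^d}$. So does the event that $Q$ is the only one. Comparing both $X(e;\omega^Q)$ and $X(e;\omega)$ with $X(e;\omega')$, we obtain
\[
\E[(X(e;\omega^Q)-X(e;\omega))^2\mid\omega]\le KR(e;\omega).
\]
Moreover, $\E[R(e;\omega^Q)\mid\omega]$ equals~\eqref{e:R} conditioned on $Q$ being redrawn in $\tilde\omega$, so it is at most $2R(e;\omega)$. Since $0\le R\le C^2r^2$,
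\[
\E[(R(e;\omega^Q)-R(e;\omega))^2\mid\omega]\le3C^2r^2R(e;\omega).
\]
Thus $Y_e=X(e)+t\lambda R(e)/r$ satisfies $\E[(Y_e(\omega^Q)-Y_e(\omega))^2\mid\omega]\le KR(e;\omega)$.

The same chains can be used in $\omega^Q$. So $F_\cand^t(\omega^Q)-F_\cand^t(\omega)$ is at most the sum of $Y_e(\omega^Q)-Y_e(\omega)$ over the at most $K$ members of $\Gamma$ whose windows contain $Q$. The Cauchy--Schwarz and Efron--Stein inequalities give
\begin{equation}\label{e:var}
\mathrm{Var}\,F_\cand^t\le K\,\E\sum_{e\in\Gamma}R(e).
\end{equation}

\emph{Step 3: choosing the candidate one bit at a time.} There are at most $2^b$ candidates, for an integer $1\le b\le Kh$. For $t\ge1/b$, put $\Delta=\E F_\cand^t-\E F_\cand^{t-1/b}$. Using $\Gamma$ at the parameter $t-1/b$ shows that $\Delta\ge\frac{\lambda}{br}\E\sum_\Gamma R(e)$. By~\eqref{e:var}, $\mathrm{Var}\,F_\cand^t\le\kappa\Delta$ with $\kappa=Kbr/\lambda$. Since $(u-\Delta)_+\le u^2/(4\Delta)$ for real $u$,
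\[
\E\big(\E F_\cand^{t-1/b}-F_\cand^t\big)_+\le\kappa/4 .
\]
This also holds if $\Delta=0$, because $F_\cand^t$ is then constant. Split a set $\cand$ into two nonempty parts $\cand'$ and $\cand''$, and apply the last bound to each. As $F_\cand^t=\min\{F_{\cand'}^t,F_{\cand''}^t\}$, we get
\[
\min\big\{\E F_{\cand'}^{t-1/b},\ \E F_{\cand''}^{t-1/b}\big\}\le\E F_\cand^t+\kappa/2 .
\]
Start with all candidates and $t=1$, and repeatedly keep the better half. After at most $b$ rounds a single candidate $z$ remains. Weights increase with $t$, so $\E Z^0(z)\le\E\min_{z'}Z^1(z')+b\kappa/2$. Now apply~\eqref{e:hind}.
\end{proof}

\begin{corollary}\label{c:refine}
VPR satisfies $\E\,\mathrm{Cost}\le e^{K\theta}\,\E Z_J^1(s,g)$.
\end{corollary}

\begin{proof}
Let $\Phi_j$ be the expected sum of $Z_j^1(x,y)$ over the calls of Refine at level $j$. The list of their endpoints is $\F_j$-measurable. A call that is passed down unchanged does not increase the sum, since $Z_{j-1}^1\le Z_j^0\le Z_j^1$. A call that reaches Line~\ref{l:choose} has $Z_j^1(x,y)\ge H2^{j-1}$. Lemmas~\ref{l:basic}(d) and~\ref{l:decision} therefore give
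\[
\Phi_{j-1}\le\Big(1+\frac{Kh^2}{\lambda H}\Big)\Phi_j=\Big(1+\frac{K\theta}{L}\Big)\Phi_j .
\]
Finally, $\E\,\mathrm{Cost}\le\Phi_0$ and $J\le L$.
\end{proof}

\subsection{The Penalty of the Optimal Path}

Let $\gamma(0),\dots,\gamma(T)$ be an optimal path from $s$ to $g$. Then $T\le2^L$, and we put $\gamma(\tau)=g$ for $T<\tau\le2^L$. Below, $I$ and $B$ range over the dyadic subintervals of $[0,2^L]$ of length at least one.

Call $I$ \emph{full} if $I\subseteq[0,T]$. If $|I|=2^j$, the positions of $\gamma$ at the ends of $I$ form a $j$-segment $e_I$. For full $I$ put
\[
x_I=X_j(e_I)/|I|,\qquad P_I=\lambda R_j(e_I)/|I|,
\]
and otherwise put $x_I=P_I=0$. Let $P=\sum_IP_I$. If $I'$ and $I''$ are the halves of $I$, then~\eqref{e:X} gives
\begin{equation}\label{e:sub}
|I|x_I\le|I'|x_{I'}+|I''|x_{I''}+P_{I'}+P_{I''}.
\end{equation}
The full intervals of length $2^J$ form a chain from $s$ to $g$ with gap below $2^J$. Iterating~\eqref{e:sub}, we obtain
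\begin{equation}\label{e:top}
Z_J^1(s,g)\le D(s,g)+P+C2^J .
\end{equation}

For $|I|\le2^J$, let $\bar x_I$ be the mean of $x_{I'}$ over the $H$ intervals $I'$ of length $|I|$ in the ancestor of $I$ of length $H|I|$. For every $I$, let $\beta_I$ be the largest distance, over integer times in $I$, between $\gamma$ and the linear interpolation of its values at the ends of $I$. The next lemma says that cost rates and directions change little at most scales.

\begin{lemma}\label{l:energy}
For every $\omega$,
\[
\sum_{|I|\le2^J}|I|(x_I-\bar x_I)^2\le Kh(2^L+P)
\qquad\text{and}\qquad
\sum_I\beta_I\le K\sqrt L\,2^L .
\]
\end{lemma}

\begin{proof}
Let $E_j=\sum_{|I|=2^j}|I|x_I^2$, so that $0\le E_j\le C^22^L$. Let $|B|=2^{j+h}$, and let $\bar x$ be the common value of $\bar x_I$ on its subintervals of length $2^j$. Let $P'_B$ be the sum of $P_I$ over $I\subset B$ with $2^j\le|I|<|B|$. By~\eqref{e:sub}, $|B|(x_B-\bar x)\le P'_B$, and so $|B|(x_B^2-\bar x^2)\le2CP'_B$. Hence
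\[
\sum_{|I|=2^j}|I|(x_I-\bar x_I)^2=E_j-\sum_{|I|=2^j}|I|\bar x_I^2\le E_j-E_{j+h}+2C\sum_{|B|=2^{j+h}}P'_B .
\]
In the sum over $j\le J$, at most $h$ positive terms $E_j$ survive, and each $P_I$ is counted at most $h$ times. This proves the first bound.

Let $\mu_I$ be the distance between $\gamma$ and the same linear interpolation at the midpoint of $I$. Then $2\mu_I/\sqrt{|I|}$ is the norm of a Haar coefficient of the sequence of steps of $\gamma$. Bessel's inequality gives $\sum_{|I|\ge2}\mu_I^2/|I|\le K2^L$. Also $\beta_I\le\mu_I+\max\{\beta_{I'},\beta_{I''}\}$. Using $(u+v)^2\le3u^2+\frac32v^2$, we find
\[
\frac{\beta_I^2}{|I|}\le\frac{3\mu_I^2}{|I|}+\frac34\Big(\frac{\beta_{I'}^2}{|I'|}+\frac{\beta_{I''}^2}{|I''|}\Big).
\]
Since $\beta_I=0$ when $|I|=1$, summation gives $\sum_I\beta_I^2/|I|\le K2^L$. As $\sum_{|I|\ge2}|I|=L2^L$, the Cauchy--Schwarz inequality proves the second bound.
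\end{proof}

A nearly straight path has a short description. A path with a short description cannot be lucky in many independent windows. Its risk must therefore show in the values that it actually meets.

\begin{lemma}\label{l:entropy}
Let $1\le j\le J$, $r=2^j$ and $|B|=Hr$. Let $e_1,\dots,e_q$ be the segments of the full subintervals of $B$ of length $r$, in order. Then
\[
\E\sum_{i=1}^qR_j(e_i)\le K\,\E\Big[r^2L+r^2\!\!\sum_{I\subset B,\,|I|=r}\!\!(x_I-\bar x_I)^2+h\!\!\sum_{I\subseteq B,\,|I|>r}\!\!\min\{r,\beta_I\}^2\Big].
\]
\end{lemma}

\begin{proof}
Write $X=X_j$, and let $A\in[0,Cr]$ be the common value of $r\bar x_I$ on these subintervals. Fix a threshold $\eta$ with $r/H\le\eta\le Cr$.

\emph{Step 1: describing the path.} Starting from $B$, halve an interval $I$ as long as $|I|>r$ and $\beta_I>\eta/(128C)$. Let $\nu_\eta$ be the number of intervals halved. The \emph{description} of $\gamma$ consists of $q$, a multiple $\tilde A$ of $\eta/16$ within $\eta/16$ of $A$, the $\nu_\eta+2$ endpoints of the final intervals, and the positions of $\gamma$ at those times rounded to the lattice $\frac{\eta}{128Cd}\mathbb Z^d$.

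The first position lies within $2^L$ of $s$, and consecutive positions differ by at most $Hr$. Since $h\le L$, descriptions have a prefix-free binary encoding in which this one has length at most $K(L+h\nu_\eta)$.

Any description defines a curve by linear interpolation. Let $\tilde e_i$ be a $j$-segment nearest to the pair of positions of this curve at the ends of the $i$th subinterval. For the description of $\gamma$, the curve is within $\eta/(64C)$ of $\gamma$ at those times, so $|\tilde e_i-e_i|\le\eta/(16C)$. By Lemma~\ref{l:basic}(b), in \emph{every} configuration of labels,
\begin{equation}\label{e:close}
\big|(X(\tilde e_i)-\tilde A)-(X(e_i)-A)\big|\le\eta/8 .
\end{equation}
Subpaths of $\gamma$ are optimal, so $e_i$ and $e_{i'}$ start at distance at least $|i-i'|r/C$. Hence there is an integer constant $K_1$ such that $\tilde e_i$ and $\tilde e_{i'}$ have disjoint windows whenever $|i-i'|\ge K_1$. Call a description with this property \emph{admissible}.

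\emph{Step 2: a union bound.} Fix an admissible description, and define
\[
U_i=\mathbf 1\{|X(\tilde e_i)-\tilde A|>\eta/4\},\qquad
\tilde U_i=\E[U_i(\tilde\omega)\mid\omega],\qquad \pi_i=\E[U_i\mid\F_j].
\]
Given $\F_j$, both $U_i$ and $\tilde U_i$ lie in $[0,1]$, have mean $\pi_i$, and depend only on the subtrees in the window of $\tilde e_i$. Thus $e^{\tilde U_i-2\pi_i}$ and $e^{\pi_i/2-U_i}$ have conditional means at most one. By convexity, with weights $1/7$ and $6/7$, so does $e^{(\tilde U_i+\pi_i-6U_i)/7}$.

Put $\Sigma=\sum_{i\le q}(\tilde U_i+\pi_i-6U_i)$. The terms in one residue class modulo $K_1$ are conditionally independent. H\"older's inequality over the classes gives $\E e^{\Sigma/(7K_1)}\le1$. Multiply by $e^{-\mathrm{length}}$ and sum over admissible descriptions. By Kraft's inequality the total is at most one. Keeping only the description of $\gamma$ and applying Jensen's inequality, we obtain for that random description
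\begin{equation}\label{e:union}
\E\sum_{i\le q}(\tilde U_i+\pi_i)\le6\,\E\sum_{i\le q}U_i+K(L+h\,\E\nu_\eta).
\end{equation}

\emph{Step 3: summing over thresholds.} Given $\omega$, hold $e_i$, $A$ and the description fixed, and let $W_i=|X(e_i;\tilde\omega)-X(e_i;\omega')|$. If $W_i>\eta$, one of the two values differs from $A$ by more than $\eta/2$. By~\eqref{e:close}, $U_i(\tilde\omega)=1$ or $U_i(\omega')=1$. Hence $\Pr(W_i>\eta\mid\omega)\le\tilde U_i+\pi_i$. Again by~\eqref{e:close}, $U_i(\omega)=1$ implies $|X(e_i;\omega)-A|>\eta/8$. So~\eqref{e:union} yields
\begin{equation}\label{e:tail}
\E\sum_i\Pr(W_i>\eta\mid\omega)\le6\,\E\#\{i:|X(e_i)-A|>\eta/8\}+K(L+h\,\E\nu_\eta).
\end{equation}
Let $\eta$ run over the powers of two in $[r/H,Cr]$. Then
\[
R_j(e_i)\le(r/H)^2+\sum_\eta4\eta^2\Pr(W_i>\eta\mid\omega).
\]
Multiply~\eqref{e:tail} by $4\eta^2$ and sum the geometric series. An index $i$ contributes at most $K(X(e_i)-A)^2$. An interval $I$ is counted in $\nu_\eta$ only if $\eta<128C\beta_I$, so it contributes at most $Kh\min\{r,\beta_I\}^2$. The other terms total at most $Kr^2L$.
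\end{proof}

\begin{corollary}\label{c:penalty}
If $J\ge1$ and $\theta_0$ is small enough, then $\E P\le K\theta2^L$.
\end{corollary}

\begin{proof}
Note that $R_0=0$. Divide the bound of Lemma~\ref{l:entropy} by $r$ and sum over $B$ and $j$. We have $\sum_j2^{-j}\min\{2^j,\beta\}^2\le4\beta$, so Lemma~\ref{l:energy} gives
\[
\E P\le K\lambda\big(L^22^L/H+h2^L+h\,\E P+h\sqrt L\,2^L\big).
\]
Here $K$ does not depend on $\theta_0\le1$. As $\theta\le1$, we have $H\ge L^{3/2}$. As $\lambda h\le\theta_0$, the term with $\E P$ can be absorbed on the left. Thus $\E P\le K\lambda h\sqrt L\,2^L=K\theta2^L$.
\end{proof}

\begin{theorem}\label{t:upper}
For every Markov-tree prior with costs in $[1,C]$, every $\alpha\ge2$ and all $s\ne g$, a single agent that knows the prior and runs VPR reaches $g$ with
\[
\E\,\mathrm{Cost}\le\Big(1+K\,\frac{\ell^{3/4}\log^{3/2}\alpha}{\sqrt\alpha}\Big)\,\E D(s,g).
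\]
\end{theorem}

\begin{proof}
We have $L\le K\ell$ and $\alpha/(2K_0)<H\le\alpha$. If $H<8Cd$ or $\theta>\theta_0$, the claim follows from $\mathrm{Cost}\le CD(s,g)$. Otherwise, if $J=0$, the agent follows an optimal path. In the remaining case, $2^L\le2CD(s,g)$ and $2^J=2^L/H\le\theta2^L$. Corollaries~\ref{c:refine} and~\ref{c:penalty} and inequality~\eqref{e:top} then give $\E\,\mathrm{Cost}\le(1+K\theta)\E D(s,g)$.
\end{proof}

\subsection{A Hard Environment}

We build a network of cheap roads from two kinds of thin diamonds. At a \emph{switch}, one branch is slightly cheaper than the other, and a random sign hidden in a single node closes one of them. At a \emph{fork}, each branch carries many switches, and the traveler must choose a branch before it can see their signs. The notation of this subsection and the next is independent of the preceding two.

Let $\delta=\min\{1,C-1\}/4$. Fix an even number $G\ge2$ and powers of two $M$ and $N$ with
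\begin{equation}\label{e:cond}
M\ge100\sqrt G/\delta,\qquad N\ge M^2,\qquad MN\ge6(\alpha+\sqrt d),\qquad n\ge kN^{G+3}.
\end{equation}
Put $w_i=N^{G+1-i}$, $T_i=Mw_i$ and $a=\delta/(120M)$. Let $s=0$ and $g=(n-1,n-1,0,\dots,0)$. We first take $d=2$ and use the coordinates $\tau=x_1+x_2$, called time, and $y=x_1-x_2$. Cells are regarded as unit squares centered at integer points $x$. A node of side $w$ is then a set $|\tau-\tau_Q|+|y-y_Q|\le w$.

\paragraph{Roads.} A \emph{road} is a straight segment over a time interval $(\tau_1,\tau_2]$, with a slope $\sigma$ and a \emph{rate} $v$. It is \emph{active} if $|\sigma|\le1/4$ and $|v-\delta/4|\le\delta/8$. The \emph{tube} of a road of generation $i$ is the set of points within vertical distance $4w_{i+1}$ of it. Generation $0$ is the road $y=0$ over $(0,2n-2]$, with rate $\delta/4$.

For $i=1,\dots,G$, a \emph{slot} of generation $i$ is an interval $(bT_i,(b+1)T_i]$ with $b$ an integer. A slot of an active road of generation $i-1$ is \emph{usable} if it is at least $3T_i$ away from both ends of the road, and the part of the tube over it meets the boundary of no gate of an earlier generation. (Gates are defined below.) In each usable slot we place a \emph{diamond} of generation $i$. That part of the tube is its \emph{region}.

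To define the diamond, write $w=w_i$. Let $Q$ be a node of side $w$ that contains the point of the road at the middle of the slot. Let $Q^\pm$ be its children centered at $(\tau_Q,y_Q\pm w/2)$. The diamond has two \emph{branches}, $+$ and $-$. The vertical offset of branch $\pm$ from the road changes linearly from $0$ to $o_\pm$ in the first quarter of the slot, stays constant in the middle half, and returns linearly to $0$ in the last quarter. We choose $o_\pm$ so that the branch passes through the center of $Q^\pm$. Then $o_+-o_-=w$ and $|o_\pm|\le3w/2$. The four quarters of each branch are roads of generation $i$. They inherit the rate $v$ of the parent road, except in switches.

A diamond of odd generation is a \emph{fork}. A diamond placed on the third road of a branch of a fork is a \emph{switch}. In a switch, the two middle roads of branch $\pm$ have rate $v\pm a$, and the squares $Q^\pm$ are its \emph{gates}. Each switch has an independent uniform sign $\xi$. Its gate $Q^{-\xi}$ is \emph{closed}, and its branch $\xi$ is \emph{open}. The signs are the only random objects.

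Slopes change by at most $6/M$ per generation. So all slopes lie in $[-1/2,1/2]$, and all rates lie in $[0,\delta/2]$. Three facts follow for each diamond.
\begin{itemize}
\item[(F1)] The node $Q$ and the tubes of both branches lie in the region.
\item[(F2)] The square $Q^\pm$ is within vertical distance $w/2$ of its own branch, so it misses the tube of the other branch.
\item[(F3)] The tubes of the two branches overlap only within time $2T_{i+1}$ of the ends of the slot. There they have equal rates and no usable slots.
\end{itemize}
In particular, regions are nested or disjoint, and those of one generation are disjoint.

\paragraph{Costs.} Let $\rho_0$ equal $\delta/4$ on the tube of generation $0$ and $\delta$ elsewhere. Let $\rho_i=\rho_{i-1}$ outside the regions of generation $i$. Inside such a region, let $\rho_i$ equal the rate on the tube of each new road and $\delta$ elsewhere.

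Give each cell the cost $1+\rho_G$. Then, for $i=G,G-2,\dots,2$ in this order, \emph{process} the switches of generation $i$: replace all costs in the closed gate by their mean plus $\delta_i$. The numbers $\delta_i\in[\delta,3\delta/2]$ are chosen below.

If $d>2$, place the plane in the layer $x_3=\dots=x_d=0$ and give all other cells the initial cost $1+\delta$. In the processing, $Q$ and $Q^\pm$ stand for the nodes whose bottom layers are the squares above.

\begin{lemma}\label{l:prior}
For suitable $\delta_i$, the means of these costs form an average-labeled Markov-tree prior.
\end{lemma}

\begin{proof}
We claim that all costs stay at most $1+4\delta\le C$. When a gate is processed, its costs above $1+\delta$ lie in gates of later generations. These lie over the tube of its branch, and so occupy a fraction at most $36/N\le1/2$ of the gate. By induction the mean is at most $1+5\delta/2$, and the new cost lies in $[1+\delta,1+4\delta]$.

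For a node $A$, let $c_A$ be the costs on $A$ obtained by processing only the switches with $Q\subseteq A$. Processing a switch adds the same total for either sign. So the mean $m(A)$ of $c_A$ is not random. A gate of any other switch contains $A$ or is disjoint from it. If $A$ lies in no closed gate, then $c=c_A$ on $A$. Otherwise $c$ is constant on $A$, with value $m(A')+\delta_i$, where $A'$ is the largest closed gate containing $A$ and $i$ is its generation.

Both $m(A)$ and $m(A')$ depend only on the $\delta_{i'}$ with $i'>i$. Choose $\delta_G,\delta_{G-2},\dots$ in turn so that $m(A')+\delta_i\ne m(A)$ for all gates $A'$ of generation $i$ and all nodes $A\subseteq A'$. Then the costs on $A$ are $c_A$ if $V(A)=m(A)$, and are identically $V(A)$ if not. The labels at levels $j$ and above depend only on the signs of switches whose nodes lie above level $j$. The patterns $c_A$ at level $j$ depend on disjoint sets of the other signs. This proves (P1), and (P2) is immediate.
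\end{proof}

The proof also shows that the sign of a switch affects only labels of nodes strictly inside its node $Q$.

\subsection{The Lower Bound}

\begin{lemma}\label{l:oracle}
We have $\E D(s,g)\le(2n-2)\big(1+\delta/4-aG/(48\sqrt N)\big)$.
\end{lemma}

\begin{proof}
Consider a fork of generation $i$. Its third roads have the slope and rate of the parent, so they are active. Each carries exactly $N'=N/4-6$ switches. For each branch $\beta$, put
\[
S_\beta=\frac{aT_{i+1}}2\sum\xi,
\]
where the sum is over its switches. A sum of $2N'$ independent signs has mean absolute value between $\sqrt{N'}$ and $\sqrt{2N'}$. Hence $\E\min\{S_+,S_-\}=-\mu T_i$, where $\mu$ does not depend on the fork and $a/(12\sqrt N)\le\mu\le a/\sqrt N$.

We refine a route from the road of generation $0$, one generation at a time. At a fork we take a branch with least $S_\beta$. At a switch we take the open branch, and at any other diamond we take branch $+$. Let $\sigma_i(\tau)$ and $v_i(\tau)$ be the slope and rate of the route after generation $i$. Let $\langle\cdot\rangle$ average over the signs and over $\tau\in\{1,\dots,2n-2\}$.

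At each time take the cell whose height minus that of the final route lies in $(-1,1]$. These cells form a path from $s$ to $g$ inside the tubes of the route. By (F1)--(F3) the path avoids closed gates, so $\E D(s,g)\le(2n-2)(1+\langle v_G\rangle)$.

For odd $i$, the route after generation $i-1$ is independent of the signs of generation $i+1$. Over each of its forks, $v_{i-1}$ is constant and $v_{i+1}-v_{i-1}$ sums to $\min\{S_+,S_-\}$. Therefore
\[
\langle v_G\rangle=\delta/4-\mu\sum_{i\text{ odd}}p_i,
\]
where $p_i$ is the expected fraction of time that the route spends in diamonds of generation $i$. It remains to prove $p_i\ge1/2$. Refinement stops at a time $\tau$ for one of two reasons.

\emph{The road is inactive.} Then $|\sigma_G|>1/4$ or $|v_G-\delta/4|>\delta/8$. Over each diamond, $\sigma_{i-1}$ is constant and $\sigma_i-\sigma_{i-1}$ sums to zero. So $\langle\sigma_G^2\rangle\le36G/M^2$. Each pair of generations increases $\langle(v_i-\delta/4)^2\rangle$ by at most $a^2+\mu\delta/4\le\delta^2/M^2$. By Chebyshev's inequality, this reason accounts for a fraction at most $640G/M^2$.

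\emph{The time lies in no usable slot.} A branch of generation $i$ has $N$ slots. Of these, $24$ are too close to an end of a road. The only gate boundary that can meet its tube is that of its own gate. It does so within two time intervals of length at most $8w_{i+1}$, which excludes at most four more slots. In generation $0$ we lose at most $7T_1$ times, a fraction below $28/N$. So this reason accounts for a fraction at most $28G/N$.

By~\eqref{e:cond}, the two fractions add up to less than $1/2$.
\end{proof}

The traveler may leave the roads, change branches and move backward. The next lemma shows that none of this recovers the gain.

\begin{lemma}\label{l:online}
Every planner with $k$ agents has $\E\,\mathrm{Cost}\ge(2n-2)(1+\delta/4)-kw_1$.
\end{lemma}

\begin{proof}
Let $f_i$ equal $\delta$ on the closed gates of generations at most $i$. Elsewhere let $f_i=\rho_i$, except that for odd $i$ we add $a\xi$ on the middle half of the region of each switch of generation $i+1$. Then $f_0\ge\delta/4$ and $0\le f_G\le1$. Every cell costs at least $1+f_G$, evaluated at its coordinates $(\tau,y)$.

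\emph{Step 1: a follower with bounded speed.} Let $Y_\tau$ be the height of the traveler when it first reaches time $\tau$. It makes at least $1+u_\tau$ steps between its first visits to $\tau-1$ and $\tau$, where $u_\tau=|Y_\tau-Y_{\tau-1}|-1\ge0$. Let $y_0=0$, and let $y_\tau$ be the point of $[y_{\tau-1}-2,y_{\tau-1}+2]$ nearest to $Y_\tau$. Then
\[
\mathbf 1\{y_\tau\ne Y_\tau\}\le u_\tau+|y_{\tau-1}-Y_{\tau-1}|-|y_\tau-Y_\tau| .
\]
So $y_\tau\ne Y_\tau$ at no more than $\sum u_\tau$ times, and
\[
\mathrm{Cost}\ge\sum_{\tau=1}^{2n-2}\big(1+f_G(\tau,y_\tau)\big)\ge(2n-2)(1+\delta/4)+\sum_{\text{diamonds}}\Delta .
\]
Here, for a diamond of generation $i$, $\Delta$ is the sum of $(f_i-f_{i-1})(\tau,y_\tau)$ over the times at which the follower $(\tau,y_\tau)$ is in its region.

\emph{Step 2: one diamond.} Write $w=w_i$, and let $\tau_0$ be the end of the first quarter of the slot. For a fork, let $\mathcal E_\beta$ be the event that its region lies in no closed gate and that the follower is within $w/8$ of branch $\beta$ at time $\tau_0$. We claim that
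\begin{equation}\label{e:diamond}
\Delta\ge\sum_{\beta=\pm}S_\beta\mathbf 1_{\mathcal E_\beta}\ \text{ for a fork},\qquad \Delta\ge0\ \text{ for any other diamond}.
\end{equation}
If the region lies in a closed gate, both sides vanish. Otherwise it misses all closed gates of earlier generations. Call a time \emph{wasted} if the follower is in the region and is either outside the tubes of both branches or in the closed gate of this diamond. A wasted time contributes at least $\delta/2$ to $\Delta$. Any other time contributes at least $-2a$, and contributes zero outside the middle half. If at least $w/20$ times are wasted, then $\Delta\ge\delta w/40-2aT_i=aT_i$, which implies~\eqref{e:diamond}.

Suppose that fewer times are wasted. The offset of the follower from the parent road changes by at most $5/2$ per step. In the middle half, passing in either direction between distance $w/8$ and distance $w/3$ from a branch wastes at least $w/12-1\ge w/20$ times. So if the follower is within $w/8$ of a branch at one time of the middle half, including $\tau_0$, it is within $w/3$ of that branch at all such times.

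In a switch, this cannot happen for the closed branch. Indeed, the follower would be in the closed gate whenever $|\tau-\tau_Q|\le w/10$, because $w/10+w/20+w/3<w/2$. On the open branch $f_i=f_{i-1}$, so $\Delta\ge0$. In any other diamond of even generation, $f_i\ge f_{i-1}$ everywhere.

In a fork where neither event occurs, the follower meets no tube in the middle half, so $\Delta\ge0$. If $\mathcal E_\beta$ occurs, each time of the middle half is wasted or is spent in the tube of $\beta$. Since $\delta/2\ge a$, we get $\Delta\ge S_\beta$. This proves~\eqref{e:diamond}.

\emph{Step 3: the signs are unseen.} Fix a fork. The nodes of its switches have side $w_{i+1}$ and lie over the third quarter of its slot. By~\eqref{e:alpha} and~\eqref{e:cond}, an agent opens one of them only from a time coordinate within $\sqrt2(\alpha w_{i+1}+\sqrt d)<T_i/4$ of its center. So the traveler opens none of them up to its first visit to $\tau_0$. A helper opens one only if its own time coordinate lies in the slot.

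Let $\mathcal B$ be the event that a helper is placed with time coordinate in the slot before that visit. Changing the signs of this fork's switches does not affect the event $\mathcal E_\beta\setminus\mathcal B$. Hence $\E[S_\beta\mathbf 1_{\mathcal E_\beta\setminus\mathcal B}]=0$. In each generation, fewer than $k$ slots contain a helper. In each slot, $\mathcal E_\beta$ occurs for at most one fork and one branch. The remaining terms therefore total at least $-k\sum_{i\ge1}aT_i\ge-kw_1$.
\end{proof}

\begin{theorem}\label{t:lower}
There is a constant $K=K(d,C)$ with the following property. Let $\alpha\ge2$, $k\ge1$ and $\ell'=\ell-\log k\ge K\log\alpha$. Then there are an average-labeled Markov-tree prior with costs in $[1,C]$ and cells $s,g$ such that every planner with $k-1$ stationary helpers has
\[
\E\,\mathrm{Cost}\ge\Big(1+\frac1K\min\Big\{1,\ \frac{(\ell'/\log\alpha)^{3/4}}{\sqrt\alpha}\Big\}\Big)\,\E D(s,g).
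\]
\end{theorem}

\begin{proof}
Under~\eqref{e:cond}, $kw_1\le n/N^3\le naG/(96\sqrt N)$. Also $\E D(s,g)\le4n$. By Lemmas~\ref{l:oracle} and~\ref{l:online}, the relative excess cost is at least $G/(KM\sqrt N)$.

Let $\Lambda=\ell'/\log\alpha$ and $G=2\lceil\min\{\Lambda/K_2,\alpha^{2/3}\}\rceil$, for a constant $K_2$ to be fixed. Take $M$, and then $N$, as small as the first three conditions of~\eqref{e:cond} allow. Then $M\le K\sqrt G$ and $M^3\le K\alpha$, so $N\le K\alpha/M$. In particular $\log N\le K_3\log\alpha$, where $K_3$ does not depend on $K_2$. With $K_2=4K_3$ and $\Lambda\ge10K_3$ we have $(G+3)\log N\le\ell'$, which is the last condition. Finally,
\[
\frac{G}{M\sqrt N}\ge\frac{G}{K\sqrt{M\alpha}}\ge\frac{G^{3/4}}{K\sqrt\alpha}\ge\frac1K\min\Big\{\frac{\Lambda^{3/4}}{\sqrt\alpha},1\Big\}.\qedhere
\]
\end{proof}

\begin{corollary}
Let $\ell\ge K$, $1/\ell\le\varepsilon\le1/K$ and $k\le2^{\ell/2}$. Let $\alpha^*$ be the infimum of the $\alpha\ge2$ such that, for every Markov-tree prior with costs in $[1,C]$ and all $s\ne g$, some planner with $k-1$ stationary helpers has $\E\,\mathrm{Cost}\le(1+\varepsilon)\E D(s,g)$. Then
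\[
\frac{\ell^{3/2}}{K\varepsilon^2\log^{3/2}\ell}\le\alpha^*\le\frac{K\ell^{3/2}\log^3\ell}{\varepsilon^2}.
\]
\end{corollary}

\begin{proof}
Up to the right-hand value, $\log\alpha=O(\log\ell)$. Apply Theorems~\ref{t:upper} and~\ref{t:lower}, with $\ell'\ge\ell/2$.
\end{proof}

\section{Discussion}

Theorem~\ref{t:lower} covers every rule for moving on the basis of the merged graph. In particular it covers MAMS-A* with backtracking and one moving agent. For any fixed $\alpha$, such a method loses a constant fraction of the optimal cost on some deep Markov-tree maps, and this fraction does not decrease as $\alpha$ grows. Helpers do little on these maps, because a stationary helper informs only one decision per scale.

Some independence is needed for Theorem~\ref{t:upper}. In the plane, let $s$ and $g$ be opposite corners, and give every cell the cost $(1+C)/2$. Let a fair coin select one of the two sides that meet at $g$. Give the cells along that side cost $1$, and those in the adjacent line cost $C$. All means above level $0$ are equal, so a single agent learns the coin only within distance $O(\alpha)$ of these sides. With probability $1/2$, the first side that it approaches to within $n/4$ is the wrong one. It therefore loses $\Omega(n)$ in expectation unless $\alpha=\Omega(n)$.

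The results have three limitations. The constants depend on $C$ and were not optimized, and impassable obstacles are not covered. VPR evaluates conditional expectations under the prior, and we give no bound on the time that this takes. Lastly, the threshold is a worst case over priors, so a particular terrain may need a smaller $\alpha$. The logarithmic gap between the two theorems also remains open.

\section{Conclusion}

We have compared multi-scale planning with the optimal path of the full-resolution map. For known Markov-tree priors with bounded costs, the granularity $\alpha=\ell^{3/2+o(1)}$ is sufficient for near-optimal navigation, and it is necessary in the worst case, even with many stationary helpers. An agent can thus cross a world of $n^d$ cells almost optimally while seeing only a polylogarithmic number of tree nodes at any moment.

\end{document}
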